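\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\newtheorem{thm}{Theorem}
\newtheorem{df}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{cl}{Claim}

\begin{document}

\title{A direct proof that the feedback game\\ on Eulerian graphs is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Matsumoto and Nagao:
the feedback game is PSPACE-complete on connected graphs with maximum degree
at most~3, and on connected Eulerian graphs with maximum degree at most~4.
We assume only the PSPACE-completeness of quantified Boolean formulas.
A formula is turned directly into an undirected graph, without directed
geography, degree reduction or a gadget simulating an arc.
Attaching one even cycle then makes the graph Eulerian.
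\end{abstract}

\section{Introduction}

We work with finite simple graphs. We call a graph {\em Eulerian} when it has
no vertex of odd degree, and {\em subcubic} when its maximum degree is at most~3.

Geography games are a standard source of hard problems in combinatorial game
theory. In {\em edge geography}, two players take turns moving a token along
unused edges, and a player with no move loses. Deciding the winner is
PSPACE-complete on directed graphs~\cite{Sch}. Fraenkel, Scheinerman and
Ullman~\cite{FSU} proved the same for undirected graphs, and gave a polynomial
time algorithm for undirected bipartite graphs. The following variant was
introduced by Matsumoto and Nagao~\cite{MN}, and studied further in~\cite{HKM}.

\begin{df}[Feedback game~\cite{MN}]
A token stands on the starting vertex $s$ of a connected graph.
Alice and Bob move in turn, Alice first. A move takes the token along an edge
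and deletes that edge. The move wins the game if it ends at $s$, or at a
vertex with no edge left.
\end{df}

Their main result~\cite[Theorem~3 and Corollary~4]{MN} says that deciding
whether Alice wins is PSPACE-complete, both on connected subcubic graphs and on
connected Eulerian graphs with maximum degree at most~4. Its proof has four
layers. Three are quoted: Schaefer's reduction from quantified Boolean formulas
to directed edge geography~\cite{Sch}, the degree bound of Lichtenstein and
Sipser~\cite{LS}, and the replacement of every arc by a {\em pseudo-arc}, a
one-way gadget with five new vertices and eight edges~\cite{FSU}. The fourth
makes all degrees even by attaching a 4-cycle and a tree.
The pseudo-arc is still the usual route to the undirected game; see, e.g.,~\cite{HV}.
(For a different game, with two tokens, Okada~\cite{Oka} goes directly from
formulas to undirected graphs by means of long paths.)

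We replace the first three layers by a single construction
(Theorem~\ref{thm_cubic}). Its outline is the classical one of~\cite{Sch,LS}:
the token runs through one of two branches for each variable, and then one
literal is tested along an edge leading back to a branch. The obstacle in an
undirected graph is that a player may take a test edge early, in the wrong
direction. The new point is that no one-way gadget is needed to prevent this.
We attach each test edge to a 4-cycle in such a way that Alice can take it early
only if Bob offers it to her. Hence either player alone can keep the token off
these edges, and we never have to analyze what happens after such a move.

In the fourth layer we keep two ideas of~\cite{MN}: repairing degrees by edges
whose use loses the game, and putting an even cycle through $s$. We observe that
a longer cycle makes the tree unnecessary (Lemma~\ref{lem_cycle}). The strategy
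of following an even cycle, which we use in both constructions, is the simplest
case of the even kernel strategy of~\cite{FSU}.

Section~\ref{sec_cubic} deals with subcubic graphs, and
Section~\ref{sec_euler} with Eulerian graphs.

\section{Subcubic graphs}\label{sec_cubic}

The problem TQBF asks whether a given formula
\[
\Phi = Q_1x_1 \cdots Q_nx_n\ \varphi(x_1,\dots,x_n)
\]
is true, where $n\geq 1$, each $Q_i$ is $\exists$ or $\forall$, and $\varphi$ is
built from literals by binary $\wedge$ and $\vee$. It is
PSPACE-complete~\cite{SM}. As usual, we read $\Phi$ as a {\em formula game}.
The variables are set in order, the existential ones by Alice and the universal
ones by Bob, and Alice wins if $\varphi$ becomes true. Thus Alice has a winning
strategy if $\Phi$ is true, and Bob has one otherwise.

\begin{thm}[cf.~\cite{MN}]\label{thm_cubic}
Deciding whether Alice wins the feedback game is {\rm PSPACE}-complete,
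even on connected subcubic graphs whose starting vertex has degree~$1$.
\end{thm}

\begin{proof}
Every move deletes an edge, so on any graph the game tree can be searched in
polynomial space. For the hardness, we build a graph from $\Phi$, giving each
vertex an {\em owner}, Alice or Bob; see Figure~\ref{fig_H}.

\begin{enumerate}
\item Take the binary tree of $\varphi$, with root $r$ and one leaf for each
occurrence of a literal. Bob owns the $\wedge$-nodes. Alice owns the
$\vee$-nodes and the leaves.

\item For each leaf $\ell$, take a 4-cycle $u_\ell p_\ell v_\ell q_\ell$, the
{\em square} of $\ell$. Bob owns its {\em ends} $u_\ell$ and $v_\ell$.
Alice owns $p_\ell$ and $q_\ell$.

\item For each $i$, take vertices $a_i$ and $b_i$, both owned by the player who
sets $x_i$. For each $\varepsilon\in\{0,1\}$, let $\ell_1,\dots,\ell_t$ be the
leaves made false by $x_i=\varepsilon$, and add the edges
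\[
a_iu_{\ell_1},\quad v_{\ell_1}u_{\ell_2},\quad \dots,\quad
v_{\ell_{t-1}}u_{\ell_t},\quad v_{\ell_t}b_i
\]
(a single edge $a_ib_i$ if $t=0$). These edges and the $t$ squares form the
{\em $\varepsilon$-branch} of $x_i$.

\item Add the starting vertex $s$, owned by Alice, and the edges $sa_1$,
$b_ia_{i+1}$ for $1\leq i<n$, and $b_nr$.

\item Subdivide once every edge joining two vertices with the same owner, and
give the new vertex to the other player. Call the resulting graph $B$.

\item Add a {\em test edge} $\ell p_\ell$ for each leaf $\ell$.
Call the resulting graph $H$.
\end{enumerate}

\begin{figure}[htb]
\centering
\begin{tikzpicture}[scale=1.15,
  al/.style={circle,draw,fill=black,inner sep=2pt},
  bo/.style={circle,draw,fill=white,inner sep=2pt}]
\node[al,label=above:{$s$}]      (s)  at (0,0)     {};
\node[bo]                        (e)  at (1,0)     {};
\node[al,label=above:{$a_1$}]    (a)  at (2,0)     {};
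\node[bo,label=above:{$u_\ell$}] (u)  at (3,1.1)   {};
\node[al,label=above:{$p_\ell$}] (p)  at (4,1.7)   {};
\node[al,label=above:{$q_\ell$}] (q)  at (4,0.5)   {};
\node[bo,label=right:{$v_\ell$}] (v)  at (5,1.1)   {};
\node[bo]                        (u2) at (3,-1.1)  {};
\node[al]                        (p2) at (4,-1.7)  {};
\node[al]                        (q2) at (4,-0.5)  {};
\node[bo]                        (v2) at (5,-1.1)  {};
\node[al,label=above:{$b_1$}]    (b)  at (6,0)     {};
\node[bo,label=right:{$r$}]      (r)  at (7.2,0)   {};
\node[al,label=right:{$\ell=x_1$}] (l)  at (8.2,1.7)  {};
\node[al,label=right:{$\neg x_1$}] (l2) at (8.2,-1.7) {};
\draw (s)--(e)--(a)--(u)--(p)--(v)--(b)--(r)--(l);
\draw (u)--(q)--(v);
\draw (a)--(u2)--(p2)--(v2)--(b);
\draw (u2)--(q2)--(v2);
\draw (r)--(l2);
\draw[dashed] (l)--(p);
\draw[dashed] (l2)--(p2);
\end{tikzpicture}
\caption{The graph $H$ for $\exists x_1\,(x_1\wedge\neg x_1)$. Alice owns the
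black vertices, the test edges are dashed, and the upper branch is the
$0$-branch.}
\label{fig_H}
\end{figure}

The graph $H$ is simple and connected, and is built in polynomial time.
The vertex $s$ has degree~1, and all other vertices have degree~2 or~3.
Hence {\em the game ends exactly when the token visits a vertex for the second
time, and the player making that move wins}. Moreover, every edge of $B$ joins
vertices with different owners. So, until a test edge is used, {\em the player to
move is the owner of the current vertex}.

Let $W$ be the player with a winning strategy in the formula game. It suffices to
show that $W$ wins on $H$. We read a move from $a_i$ into the
$\varepsilon$-branch as setting $x_i=\varepsilon$. Until the token reaches $r$,
the player $W$ obeys three rules.

\begin{itemize}
\item[(i)] At $a_i$, set $x_i$ according to the winning strategy.
\item[(ii)] At $b_i$, do not move into a branch of $x_i$.
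\item[(iii)] If $W$ is Alice, do not use a test edge.
If $W$ is Bob, do not move to any $p_\ell$.
\end{itemize}

A path from $s$ in $B$ meets $a_1,b_1,a_2,b_2,\dots$ in this order, and can enter
the tree only at $r$. Thus the token can leave $B$ before reaching $r$ only if Bob
moves to some $p_\ell$ and Alice then takes the test edge. Rule~(iii) excludes
this, whichever player $W$ is. In particular, the variables are set in the order
required by~(i). Rules (ii) and (iii) can always be obeyed, since they forbid only
one of the two edges available on the first visit to a vertex of degree~3.

\begin{cl}
If the game ends before the token reaches $r$, then $W$ wins.
\end{cl}

\begin{proof}
The token has followed a path from $s$ to some vertex $w$, and then a cycle $Z$ of
$B$ back to $w$. The loser is the owner of $w$. Every cycle of $B$ either is a
square or runs through both branches of one variable.

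If $Z$ is the square of $\ell$, then $w$ is one of its ends. So the loser is Bob,
who has moved to $p_\ell$. If $Z$ runs through both branches of $x_i$, then
$w=a_i$. So the loser also owns $b_i$, and has moved from $b_i$ into a branch of
$x_i$. By (iii) and (ii), respectively, the loser is not $W$.
\end{proof}

\begin{cl}
If the token reaches $r$, then $W$ wins.
\end{cl}

\begin{proof}
The token has followed a path from $s$ to $r$ in $B$, which runs through exactly
one branch of each variable. So every variable has been set. The square of a true
leaf is unvisited, while both ends of the square of a false leaf have been visited.
By~(i), $\varphi$ is true if $W$ is Alice, and false if $W$ is Bob.
The token now descends the tree.

Suppose that $W$ is Alice. By choosing a true child at each $\vee$-node, she
brings the token to a true leaf $\ell$, and then she moves to $p_\ell$.
Bob must move to an end of the square, Alice moves to $q_\ell$, and Bob must move
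to the other end. Alice returns to $p_\ell$ and wins.

Suppose that $W$ is Bob. By choosing a false child at each $\wedge$-node, he
brings the token to a false leaf $\ell$. Alice must move to $p_\ell$, which was
unvisited by~(iii). Bob moves to the visited vertex $u_\ell$ and wins.
\end{proof}

By the two claims, Alice wins on $H$ if and only if $\Phi$ is true.
\end{proof}

The construction also shows that one extra edge destroys the tractability of
edge geography on undirected bipartite graphs~\cite{FSU}, unless
$\mathrm{P}=\mathrm{PSPACE}$. We do not use this below.

\begin{cor}
Undirected edge geography is {\rm PSPACE}-complete on connected subcubic graphs
that can be made bipartite by deleting one edge.
\end{cor}

\begin{proof}
Membership in PSPACE holds as before. Since $s$ has degree~1, the two games
coincide on $H$. Delete the edge by which $r$ is reached from $b_n$, and exchange
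the owners throughout the subdivided tree. Then every edge joins vertices with
different owners.
\end{proof}

\section{Eulerian graphs}\label{sec_euler}

It remains to make all degrees even without changing the winner.

\begin{lem}\label{lem_cycle}
Let $H$ be a connected graph with maximum degree at most~$4$ whose starting vertex
$s$ has degree~$1$. One can construct in polynomial time a connected Eulerian graph
$G\supseteq H$ with maximum degree at most~$4$ such that the feedback games on $G$
and $H$, both started at $s$, have the same winner.
\end{lem}

\begin{proof}
Let $y_1,\dots,y_{2k}$ be the vertices of odd degree in $H$; one of them is $s$.
Add an even cycle $C=c_0c_1\dots c_{2k+3}$, where $c_0=s$ and the other vertices
are new. For $1\leq j\leq k$, join $c_{2j+1}$ to $y_{2j-1}$ and $y_{2j}$.
The resulting graph $G$ is simple and connected, and every degree is 2 or~4.
Call an edge {\em new} if it is not in $H$.

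The first player to use a new edge loses. Indeed, that move ends at a vertex of $C$
with odd index, and at least one of the two paths in $C$ from there to $s$ is still
intact. The opponent follows this path. Each of the opponent's moves ends at a vertex
with even index, which either is $s$ or has degree~2. Hence all replies are forced
along the path, and it is the opponent who reaches $s$.

Now let the winner on $H$ follow the same strategy on $G$ for as long as no new edge
is used. The other player cannot win during this time, since a move along an edge of
$H$ that wins on $G$ also wins on $H$. Once the game on $H$ is over, that player is
to move and has no edge of $H$ available. So the other player either runs out of
moves or is the first to use a new edge, and loses in both cases.
\end{proof}

\begin{thm}[\cite{MN}]\label{thm_euler}
Deciding whether Alice wins the feedback game is {\rm PSPACE}-complete
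on connected Eulerian graphs with maximum degree at most~$4$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem_cycle} to the instances of Theorem~\ref{thm_cubic}.
\end{proof}

\noindent
{\bf Remark.}
A reader who is willing to quote earlier hardness results on geography, as is done
in~\cite{MN}, needs only Lemma~\ref{lem_cycle} for the hardness in
Theorem~\ref{thm_euler}. Undirected edge geography is PSPACE-complete on connected
subcubic graphs~\cite{FSU}. Given an instance with starting vertex $v$, attach a path
$szv$, where $s$ and $z$ are new, and start the feedback game at $s$. After two
forced moves, Alice faces the given instance. Lemma~\ref{lem_cycle} then completes
the reduction.

\begin{thebibliography}{9}

\bibitem{FSU}
A.S. Fraenkel, E.R. Scheinerman and D. Ullman,
Undirected edge geography,
{\em Theoret. Comput. Sci.} {\bf 112} (1993), 371--381.

\bibitem{HKM}
A. Higashitani, K. Kurimoto and N. Matsumoto,
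Feedback game on 3-chromatic Eulerian triangulations of surfaces,
arXiv:2002.10679 (2020).

\bibitem{HV}
T.K. H{\o}ivik and E.R. V{\aa}gset,
Edge Geography is XNLP-hard for pathwidth and in XP for tree-partition width,
arXiv:2607.03189 (2026).

\bibitem{LS}
D. Lichtenstein and M. Sipser,
GO is polynomial-space hard,
{\em J. ACM} {\bf 27} (1980), 393--401.

\bibitem{MN}
N. Matsumoto and A. Nagao,
Feedback game on Eulerian graphs,
arXiv:2002.09570 (2020).

\bibitem{Oka}
Y. Okada,
The complexity of undirected partizan edge geography,
arXiv:2609.18330 (2026).

\bibitem{Sch}
T.J. Schaefer,
On the complexity of some two-person perfect-information games,
{\em J. Comput. System Sci.} {\bf 16} (1978), 185--225.

\bibitem{SM}
L.J. Stockmeyer and A.R. Meyer,
Word problems requiring exponential time: preliminary report,
{\em Proc. 5th Annual ACM Symposium on Theory of Computing} (1973), 1--9.

\end{thebibliography}

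\end{document}
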